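# The size of the polar for the separation of multi-row cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the two-row model, Louveaux and Poirrier replaced the polar by a system whose size is linear in the number $n$ of rays, up to a factor logarithmic in the data. We ask how much of this survives with a fixed number $m\ge3$ of rows. In the space of the cut coefficients, $(n/m)^m$ inequalities can be necessary. With auxiliary variables, $O(n^{m-1}\log^{2m-1}\Delta)$ inequalities suffice, where $\Delta$ bounds the data. Our main result is that the exponent must grow linearly with $m$. For an absolute constant $c>0$, all large $m$ and all $n$ large in terms of $m$, there is a model with $\Delta\le n$ on which every exact cut-generating linear program needs $n^{cm}$ inequalities, provided that only its objective depends on the point to be separated. This remains true if the program only has to come within a factor $n^c$ of the best split cut.

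**Keywords** Integer Programming, Multi-row Cuts, Extended Formulations

## 1 Introduction

A common way to separate a family of cutting planes is to solve a linear program whose variables are the coefficients of the cut and whose objective is the point to be separated. For cuts from $m$ rows of a simplex tableau, the underlying set is the model $P_I=\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+: x=f+Rs\}$ of Andersen, Louveaux, Weismantel and Wolsey [1] and Borozan and Cornuéjols [6]. The feasible region of the linear program is then the polar of $\operatorname{conv}(P_I)$. Basu, Hildebrand and Köppe [2] described the polar by means of one integer hull for each of the up to $\binom nm$ bases of $R$. Hildebrand, Oertel and Weismantel [13] gave a related enumeration for general mixed-integer hulls.

Louveaux and Poirrier [16] found two ways to avoid this enumeration when $m=2$. The first is a smaller system that has the same optimal solutions as the polar for all positive objectives and needs only $n$ integer hulls. The second is row generation, later applied to more rows in [17]. In theory, the second approach scales well. With Lenstra's algorithm [15] as the oracle, the ellipsoid method [11] optimizes over the polar in time $g(m)$ times a polynomial whose degree does not depend on $m$. It is natural to ask whether the first approach scales too, and two known results suggest that it might. Bhardwaj and Narayanan [3] gave a linear-size extended formulation of the two-row split closure. Cevallos, Weltge and Zenklusen [7] showed that $m$ integer variables can be removed from any formulation at the cost of a factor $(1+m/\varepsilon)^{O(m)}$, if an error $\varepsilon$ relative to the width of the set is accepted. Exponential lower bounds such as those of [9, 18, 19] concern families whose number of integer variables grows with the instance, and do not exclude a size $g(m)\,n^{O(1)}$.

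We answer the question with three results, all for fixed $m$. First, for $m\ge3$, a system with the property of [16] may need $(n/m)^m$ inequalities. Second, auxiliary variables bring the size down to $n^{m-1}$, up to logarithmic factors. Third, for large $m$, every formulation may need $n^{\Omega(m)}$ inequalities, even if it only approximates split cuts. For polynomially bounded data, the worst-case size is therefore $n^{\Theta(m)}$. To our knowledge, no lower bound with an exponent growing in $m$ was known.

The third result builds on ideas from communication complexity. Parity equations on an expander were used for extended formulations by Göös, Jain and Watson [9], and the decomposition of a rectangle into well-spread pieces comes from [10, 14]. Those lifting theorems need a gadget whose output is almost uniform on all large rectangles. A split cut provides an inner product over the integers, whose leading digits and small residues are easy to control. We therefore use a decomposition that works at all scales. The insensitivity of large rectangles to small shifts of an integer inner product was exploited earlier by Hatami, Hosseini and Lovett [12].

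Section 2 fixes the notation and treats systems in the original space. Section 3 gives the formulation with auxiliary variables, and Section 4 proves the general lower bound.

## 2 The polar in the space of the cut coefficients

We assume that $f\in\mathbb Q^m\setminus\mathbb Z^m$, that $P_I\neq\emptyset$ and, after scaling, that the columns $r^1,\dots,r^n$ of $R$ are integer. The number $\Delta\ge2$ bounds the absolute values of the entries of $R$ and a common denominator of $f$. Constants hidden in the asymptotic notation may depend on $m$.

Let $P$ be the projection of $\operatorname{conv}(P_I)$ onto the $s$ variables. It is a polyhedron with recession cone $\mathbb R^n_+$, and its vertices are projections of points of $P_I$ [1, 2]. The polar is
$$Q=\{\alpha\in\mathbb R^n_+:\ \alpha^Ts\ge1\text{ for all vertices }s\text{ of }P\}.$$
A point $s^*$ is separated by minimizing $\alpha^Ts^*$ over $Q$.

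**Definition 1.** *A polyhedron $\overline Q\subseteq\mathbb R^n$ is a* reduced polar *if, for every $s^*>0$, minimizing $\alpha^Ts^*$ over $\overline Q$ and over $Q$ gives the same set of optimal solutions.*

**Definition 2.** *The* extension complexity *$\operatorname{xc}(Q')$ of a polyhedron $Q'$ is the least number of inequalities in a linear system that projects onto $Q'$.*

Theorem 1 of [16] provides a reduced polar with $O(n\log\Delta)$ facets when $m=2$. We will use the following observation twice.

**Lemma 1.** *Let $Q'\subseteq\mathbb R^n_+$ be a nonempty polyhedron. If $\min_{\alpha'\in Q'}\alpha'^Ts^*\le\alpha^Ts^*$ for all $s^*>0$, then $\alpha\in Q'+\mathbb R^n_+$.*

*Proof.* Otherwise some $s^*\ge0$ strictly separates $\alpha$ from $Q'+\mathbb R^n_+$. Since $Q'\subseteq\mathbb R^n_+$, it still does after a small increase of all its components. □

In particular, every reduced polar is contained in $Q$.

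**Theorem 1.** *Let $m\ge3$, $k\ge2$ and $n=mk$. There is a model with $\Delta=n^{O(1)}$ for which every reduced polar has at least $k^m$ facets.*

The geometric reason is that a pointed cone in the plane has only two extreme rays, whereas in higher dimension all $n$ rays can be extreme. No cut coefficient is then controlled by the others through convexity.

*Proof.* Let $r(\tau)=(1,\tau,\dots,\tau^{m-1})$. The rays are $r(hM+i)$ for $1\le h\le m$ and $1\le i\le k$, where $M=Ck$ and $C$ is a large integer depending on $m$. Call a set of rays a *transversal* if it contains one ray for each $h$, and put $w=\sum_h r(hM)$. Rescaling the coordinates replaces each parameter $\tau$ by $\tau/M$. By continuity, for $C$ large, every transversal is a basis in which $w$ has positive coordinates.

Let $f=-\epsilon w$, where $1/\epsilon=n^{O(1)}$ is an integer exceeding $m$ and all the values $|\det(w,r^{j_1},\dots,r^{j_{m-1}})|$. For each transversal $I$, there is a point $s^I\in P$ with support $I$ and $Rs^I=-f$.

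Let $\mathcal C$ be the cone generated by all the rays, or by all but one. Its facets have the form $a^Tx\ge0$ with $a$ integer and $|a^Tf|<1$. Hence
$$\mathbb Z^m\cap(f+\mathcal C)\subseteq\mathcal C.\tag{1}$$
We exhibit two families of points that belong to every reduced polar $\overline Q$.

Suppose that $y^Tf=-1$ and $y^Tr^i>0$ for all $i$, and let $\alpha=R^Ty$. By (1), $\alpha^Ts=y^Tx+1\ge1$ on $P_I$, with equality at every $s^I$. Thus $\alpha$ is optimal for $\sum_Is^I>0$, and $\alpha\in\overline Q$. These vectors $y$ form a nonempty open subset of the hyperplane $y^Tf=-1$, so the vectors $\alpha$ span the row space of $R$.

Next, fix a ray $r^j=r(\tau_j)$. As $m\ge3$, we can choose $y$ with $y^Tf=-1$ such that $y^Tr(\tau)$ is a positive multiple of $(\tau-\tau_j)^2-\frac12$. Put $\alpha_i=y^Tr^i>0$ for $i\ne j$. By (1), the vertices of $P$ with $s_j=0$ satisfy $\alpha^Ts\ge1$. Hence there is a least $\alpha_j\ge0$ for which $\alpha\in Q$. Either $\alpha_j=0$, or $\alpha$ is tight at a vertex $s$ with $s_j>0$. Adding the $j$-th unit vector in the first case, and $s$ in the second, to $\sum_{I\not\ni j}s^I$ gives a positive objective for which $\alpha$ is optimal. So $\alpha\in\overline Q$. Moreover, $\alpha-R^Ty$ is a positive multiple of the $j$-th unit vector, because $y^Tr^j<0$.

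For a transversal $I$, the points found on the hyperplane $\alpha^Ts^I=1$ thus span the row space of $R$ and the unit vectors with $j\notin I$. Since $I$ is a basis, they span $\mathbb R^n$. These $k^m$ hyperplanes are distinct and support $\overline Q\subseteq Q$, so each defines a facet. □

## 3 Reducing the size of the polar with auxiliary variables

**Theorem 2.** *For fixed $m\ge2$, we have $\operatorname{xc}(Q)=O(n^{m-1}\log^{2m-1}\Delta)$. A formulation of this size can be set up with $O(n^{m-1}\log^m\Delta)$ integer hull computations, each for a cone with at most $m$ rays.*

The idea is that a vertex of the integer hull of a simplicial cone remains a vertex when one suitable ray is replaced by an interior auxiliary ray. Many cones can share the same auxiliary ray.

We translate $f$ into $[0,1)^m$. In this section, $\|\cdot\|$ is the operator norm induced by the maximum norm. A *scaled basis* is a nonsingular $m\times m$ matrix $W=(\sigma_ir^i)_{i\in I}$ in which each $\sigma_i$ is a power of two between $\Delta^{-C_0}$ and $\Delta^{C_0}$. The constant $C_0$ is chosen large enough for Lemma 3. Let $\rho_i(W)$ be the largest absolute value in row $i$ of $W^{-1}$.

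**Definition 3.** *Column $i$ of $W$ is* removable *if $\rho_i(W)\ge\frac18\max_j\rho_j(W)$. We denote by $\mathcal W$ the set of scaled bases with at least two removable columns.*

Go through $\mathcal W$ in any order, and keep $W$ unless a matrix $W'$ kept earlier satisfies $\|W^{-1}W'-\mathrm{Id}\|\le\frac13$. This assigns to each $W$ a kept representative $W'$, which is $W$ itself if $W$ is kept. Define the auxiliary ray $p(W)=W'\mathbf 1$. Then
$$p(W)=W\pi\quad\text{with }\pi\in[\tfrac23,\tfrac43]^m.\tag{2}$$
Let $\mathcal L$ be the set of pairs $(J,p(W))$, where $W\in\mathcal W$ and $J$ is the index set of $W$ less one removable column.

**Lemma 2.** $|\mathcal L|=O(n^{m-1}\log^m\Delta)$.

*Proof.* Fix $J$, and let $W$ consist of $J$ and a removable column $i$. Choose $j$ with $|(W^{-1})_{ij}|=\rho_i(W)$, and a power of two $\eta$ with $\frac12<\eta\rho_i(W)\le1$. Replace column $i$ of $W$ by $\eta$ times the $j$-th unit vector. There are $O(\log^m\Delta)$ possibilities for the resulting matrix $B$.

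The matrix $W^{-1}B$ differs from the identity only in column $i$. That column has entries of absolute value at most 8, and its diagonal entry has absolute value at least $\frac12$. So $W^{-1}B$ and its inverse have norm $O(1)$, and the same holds with $W'$ in place of $W$.

Two distinct representatives $W',W''$ arising for the same $B$ satisfy, in one of the two orders,
$$\tfrac13<\|W'^{-1}W''-\mathrm{Id}\|\le\|W'^{-1}B\|\,\|B^{-1}W''-B^{-1}W'\|.$$
The matrices $B^{-1}W'$ are therefore bounded and separated by a constant, so there are $O(1)$ of them. □

We take variables $\alpha\in\mathbb R^n_+$ and one vector $y^p\in\mathbb R^m$ for each auxiliary ray $p$, subject to
$$\textstyle\sum_{j\in J}s_j\alpha_j\ge1,\tag{3}$$
$$\textstyle\sum_{j\in J}s_j\alpha_j+s_0\,p^Ty^p\ge1,\tag{4}$$
$$(r^j)^Ty^p\le\alpha_j.\tag{5}$$
Constraint (3) is imposed for each set $J$ of at most $m-1$ independent rays and each vertex $f+\sum_Js_jr^j$ of the integer hull of $f+\operatorname{cone}(r^j:j\in J)$. Constraint (4) is imposed for each $(J,p)\in\mathcal L$ and each vertex $f+\sum_Js_jr^j+s_0p$ of the integer hull of $f+\operatorname{cone}(p,\,r^j:j\in J)$. Constraint (5) is imposed for $(J,p)\in\mathcal L$ and $j\in J$.

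**Lemma 3.** *The system (3)–(5) projects onto $Q$.*

*Proof.* Let $\alpha\in Q$. Each $p$ lies in the cone of the rays, so $\min\{\alpha^Tu:Ru=p,\ u\ge0\}$ has optimal primal and dual solutions $u$ and $y^p$. Then (5) holds. The left-hand side of (4) equals $\alpha^T(s+s_0u)$ with $s+s_0u\in P$, so (4) holds, and (3) is immediate.

Conversely, let $(\alpha,y)$ satisfy the system, and let $s$ be a vertex of $P$ with support $I$. The rays in $I$ are independent, and $x=f+Rs$ is a vertex of the integer hull of $f+\operatorname{cone}(r^i:i\in I)$. If $|I|<m$, then (3) gives $\alpha^Ts\ge1$.

Assume that $|I|=m$. We have $s_i\le1$, since otherwise $s_i$ could be changed by $\pm1$ within $P$, and $s_i\ge\Delta^{-O(1)}$ by Cramer's rule. Scale each $r^i$ by the power of two in $(s_i/2,s_i]$, and let $\rho_{i_0}\ge\rho_{i_1}$ be the two largest values $\rho_i$ of this matrix. Multiply column $i_0$ by the power of two $\tau\ge4$ for which $\rho_{i_1}/8<\rho_{i_0}/\tau\le\rho_{i_1}/4$. This divides $\rho_{i_0}$ by $\tau$ and leaves the other $\rho_i$ unchanged. We obtain $W\in\mathcal W$ in which both $i_0$ and $i_1$ are removable.

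Now $x-f=W\theta$ with $0<\theta_{i_0}\le\frac12$ and $\theta_i\ge1$ for $i\ne i_0$. Let $p=p(W)=W\pi$ and $s_0=\theta_{i_0}/\pi_{i_0}$. By (2), $\theta-s_0\pi\ge0$. Hence $x$ lies in the smaller cone given by $(I\setminus\{i_0\},p)$, and it is a vertex of the integer hull of that cone too.

Both $(I\setminus\{i_0\},p)$ and $(I\setminus\{i_1\},p)$ are in $\mathcal L$, so (5) holds for all $j\in I$. Therefore $p^Ty^p\le\sum_I\pi_i\sigma_i\alpha_i$, where the $\sigma_i$ are the scalings of $W$. Substituting this in (4) gives $\alpha^Ts\ge1$. □

*Proof of Theorem 2.* Each cone above is described by $O(1)$ inequalities of encoding length $O(\log\Delta)$. By Cook, Hartmann, Kannan and McDiarmid [8], its integer hull has $O(\log^{m-1}\Delta)$ vertices. The result follows from Lemmas 2 and 3. □

Building $\mathcal L$ requires only linear algebra, but it does visit every basis. Theorem 2 bounds the size of the system and the number of integer hulls, not the total set-up time.

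## 4 A lower bound for all formulations

In this section $f=(\frac12,0,\dots,0)$. Every $\pi\in\mathbb Z^m$ with odd first component gives the *split cut* $\alpha\in Q$ with $\alpha_j=2|\pi^Tr^j|$. The split closure $P_S$ is the set of all $s\ge0$ that satisfy these cuts.

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and every $n$ large enough in terms of $m$, there is a model with $m$ rows, $n$ rays and $\Delta\le n$ such that:*

*(a) if a nonempty polyhedron $Q'\subseteq Q$ satisfies $\min_{\alpha'\in Q'}\alpha'^Ts^*\le n^c\,\alpha^Ts^*$ for all $s^*>0$ and all split cuts $\alpha$, then $\operatorname{xc}(Q')\ge n^{cm}$;*

*(b) if a polyhedron $P'$ satisfies $P\subseteq P'\subseteq n^{-c}P_S$, then $\operatorname{xc}(P')\ge n^{cm}$.*

Part (a) covers $Q$ and every reduced polar. Part (b) covers $P$ and $P_S$.

The intuition is as follows. We attach one ray to each vertex of an expander, so that its cut coefficient measures the violation of an equation at that vertex. The equations are jointly infeasible by parity, but any quarter of them can be satisfied. We show that a large rectangle of the slack matrix is sensitive to only a few equations. A small linear program therefore cannot exclude that they all hold.

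**The instance.** There is an absolute constant $d$ such that, for every large multiple $k$ of 4, some loopless multigraph $G=(V,E)$ on $k$ vertices has degrees at most $d$ and satisfies
$$|\delta(X)|\ge2|X|\qquad\text{whenever }|X|\le k/2.\tag{6}$$
Here $\delta(X)$ is the set of edges leaving $X$. To obtain $G$, repeat the edges of a cubic expander [4]. Orient $G$, let $\partial$ be its vertex-arc incidence matrix, and let $q\in\{0,1\}^V$ be the indicator of one vertex. We call the elements of $\Gamma=V\cup E$ *blocks*. For an integer $p\to\infty$, set
$$K=|\Gamma|,\quad t=60,\quad L=10K,\quad N=p^L,\quad T=N^{1/2},\quad\gamma=N^{0.4}.$$
Hidden constants may depend on $G$, but not on $p$.

Let $\Omega$ be the set of pairs $(a,b)$ of integer vectors that have, for each block $g$, components
$$(a^0_g,a'_g)\in[0,tN^2)\times[0,N)^t,\qquad(b^0_g,b'_g)\in[-3tN^2,tN^2]\times[0,N)^t.$$
Define $z(a,b)\in\mathbb Z^\Gamma$ by $z_g=a^0_g+b^0_g+a_g'^Tb'_g$. Each value $z$ is taken by at most $M=(tN^{2t+2})^K$ pairs, and by exactly $M$ pairs if $\|z\|_\infty\le tN^2$.

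The model has $1+(t+1)K$ rows, with unit vectors $\mathbf e_0$ and $\mathbf e_{g,0},\dots,\mathbf e_{g,t}$ for $g\in\Gamma$, and $f=\frac12\mathbf e_0$. Put
$$h_g(b)=b^0_g\mathbf e_0+\mathbf e_{g,0}+\sum_{j=1}^tb'_{g,j}\mathbf e_{g,j},\qquad r^{v,b}=h_v(b)+\frac1{2N}\sum_{e\in E}\partial_{ve}h_e(b)-\frac{q_v}2\mathbf e_0.$$
The ray $r^{v,b}$ is indexed by $v$ and the at most $d+1$ blocks of $b$ on which it depends. Thus there are $O(N^{62(d+1)})$ rays. Multiplying them by $2N$ would make them integer with entries $O(N^3)$. That scaling affects none of the claims, so we omit it.

We have $f+\sum_vr^{v,b}=\sum_vh_v(b)$, which is integer. The indicator vector $s^b$ of these $k$ rays therefore lies in $P$. Let $\alpha^a$ be the split cut of the normal $\pi=(1,a)$. Since $\pi^Th_g(b)=z_g$, we obtain the nonnegative matrix
$$S(a,b):=\gamma\,(\alpha^a)^Ts^b-1=\gamma\sum_{v\in V}\Big|2z_v+\frac{(\partial z)_v}N-q_v\Big|-1,\tag{7}$$
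where $\partial$ acts on the edge components of $z$. Its entries are $O(N^{2.4})$.

**Proposition 1.** *If $S$ is a sum of $\rho$ nonnegative matrices of rank one, then $\rho=\Omega(N^{k/(40d)-2.4})$.*

We prove this with a linear functional that is negative on $S$ and almost nonnegative on every *rectangle* $\mathcal A\times\mathcal B\subseteq\Omega$.

**The functional.** Write $\mathrm e(\xi)=\exp(2\pi i\xi)$, and let $\|\xi\|$ be the distance from $\xi$ to $\mathbb Z$. Fix an even Schwartz function $\psi\ge0$ of integral 1 whose Fourier transform is supported in $[-1,1]$. For $j\in\mathbb Z$, put $\phi(j)=\psi(j/T)/T$. By Poisson summation, $\phi$ is a probability distribution, and $\hat\phi(\xi)=\sum_j\phi(j)\mathrm e(j\xi)$ satisfies
$$\hat\phi(\xi)=0\ \text{ if }\|\xi\|\ge1/T,\qquad|1-\hat\phi(\xi)|=O(T^2\|\xi\|^2).\tag{8}$$
In particular, the parity of a sample from $\phi$ is uniform.

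For $U\subseteq V$ with $|U|\le k/4$, we define a distribution $\Pr_U$. Draw $y_e,\nu_e$ for $e\in E$ and $u_v$ for $v\notin U$ independently from $\phi$, and put $u_v=0$ for $v\in U$. Condition on $u_v-(\partial y)_v+q_v$ being even at every vertex, and set
$$z_e=Ny_e+\nu_e,\qquad z_v=\tfrac12\big(u_v-(\partial y)_v+q_v\big).$$
The $v$-th term of the sum in (7) then equals $|u_v+(\partial\nu)_v/N|$.

We use the following *parity fact*. Let $H$ be an induced subgraph. Before conditioning, fix all the variables except $y_e$ for $e\in E(H)$ and $u_v$ for some vertices that meet every component of $H$. Then the parity conditions at the vertices of $H$ hold with probability $2^{-|V(H)|}$. Indeed, they form a system of full row rank over $\mathbb F_2$ in uniform bits.

Taking $H=G$ shows that we condition on an event of probability $2^{-k}$. All moments of $\|z\|_\infty/N^{1.5}$ are therefore bounded. So, for every constant $C$,
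$$\mathbb E_U\big[(1+\|z\|_\infty)\,\mathbf 1\{\|z\|_\infty>N^{1.8}\}\big]=O(N^{-C}).\tag{9}$$

Define a measure on $\Omega$ by $\mu_U(a,b)=\Pr_U[z=z(a,b)]/M$. For a function $F$ of $U$, put
$$\Lambda(F)=\sum_{|U'|\le k/4}\ \sum_{U\subseteq U'}(-1)^{|U'\setminus U|}F(U).$$
Clearly $|\Lambda(F)|=O(\max|F|)$. If $|X|\le k/4$ and $F(U)=F(U\cap X)$ for all $U$, the inner sum vanishes unless $U'\subseteq X$. Möbius inversion then gives
$$\Lambda(F)=F(X).\tag{10}$$
For a function or subset $w$ of $\Omega$, we write $\Lambda[w]$ for $\Lambda(U\mapsto\mu_U(w))$.

**Lemma 4.** $\Lambda[S]=-1+o(1)$.

*Proof.* By (9), $\mu_U(S)=\gamma\sum_v\mathbb E_U|u_v+(\partial\nu)_v/N|-1+o(1)$. The variables $\nu$ are unaffected by the conditioning. For $v\notin U$, the parity fact, applied with another vertex outside $U$, shows that $u_v$ still has law $\phi$. Hence the $v$-th expectation depends only on $U\cap\{v\}$, and it is $O(T/N)$ when $v\in U$. By (10), $\Lambda[S]=O(\gamma T/N)-1+o(1)$. □

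**Lemma 5.** *There is a measure $\lambda$ on $\Omega$ of total mass $O(1)$ such that every rectangle $\mathcal R$ satisfies*
$$\Lambda[\mathcal R]\ge-O(N^{-2.5})\,\lambda(\mathcal R)-O(N^{-k/(40d)}).$$

The proof of Lemma 5 takes three steps.

**Step 1. Decomposing a rectangle.** A *level* is a vector $\ell\in\{0,\dots,L\}^\Gamma$. Given $\ell$, we write $N_g=p^{L-\ell_g}$. A *box* of level $\ell$ is a product of cubes $\bar a_g+[0,N_g)^t\subseteq[0,N)^t$ with corners $\bar a_g\in N_g\mathbb Z^t$. A *cell* of level $\ell$ is given by two boxes, with corners $\bar a$ and $\bar b$, and by integers $i_g,j_g$. It is the rectangle of all pairs that have $a'$ and $b'$ in these boxes and satisfy, for all $g$,
$$\big\lfloor(a_g^0+a_g'^T\bar b_g)/N_g^2\big\rfloor=i_g,\qquad\big\lfloor(b_g^0+\bar a_g^T(b_g'-\bar b_g))/N_g^2\big\rfloor=j_g.$$
The cells of one level partition $\Omega$. The two numerators and $(a'_g-\bar a_g)^T(b'_g-\bar b_g)$ add up to $z_g$. So on a cell,
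$$0\le z_g-(i_g+j_g)N_g^2<(t+2)N_g^2.\tag{11}$$
If $\ell_g=L$, block $g$ is constant on the cell. A cell contains at most $\operatorname{vol}(\ell):=\prod_gN_g^{2t+2}$ pairs with a given $z$.

**Definition 4.** *A* node *is a triple $(\mathcal R,X,\ell)$ with the following properties, where $H=G-X$ and $\Gamma_H$ is the set of vertices and edges of $H$:*

*(a) $\mathcal R=\mathcal A\times\mathcal B$ is a nonempty rectangle inside a cell of level $\ell$;*

*(b) $|X|\le k/4$, and $|\delta_H(Y)|\ge|Y|$ for all $Y\subseteq V(H)$ with $|Y|\le k/4$;*

*(c) $\ell_g<K$ for $g\in\Gamma_H$, and $\ell_g=L$ otherwise.*

Property (c) gives $N_g\ge N^{0.9}$ on $\Gamma_H$. For $\kappa\in\mathbb Z^\Gamma_+$, write $|\kappa|=\sum_g\kappa_g$. A box of level $\ell+\kappa$ is *heavy* for $\mathcal A$ if it contains $a'$ for more than $p^{-(t-1)|\kappa|}|\mathcal A|$ elements $a\in\mathcal A$. Let $\mathcal A^\circ$ be the set of elements of $\mathcal A$ that lie in no heavy box, and define $\mathcal B^\circ$ likewise. The *core* of the node is $\mathcal R^\circ=\mathcal A^\circ\times\mathcal B^\circ$.

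**Lemma 6.** *Every rectangle can be partitioned into a set $\mathcal D$ and the cores of a family of nodes contained in it, such that each pair lies in $O(1)$ of the nodes and $\mu_U(\mathcal D)=O(N^{-k/(40d)})$ for all $U$.*

*Proof.* We grow a forest. Each node carries a counter $\eta\le k/(4d)$ and satisfies $\Psi(X):=|\delta(X)|-|X|\le d\eta$. By (6), this implies $|X|\le d\eta$. The roots are the $O(1)$ nonempty intersections of the given rectangle with the cells of level 0, with $X=\emptyset$ and $\eta=0$.

Consider a node. The set $\mathcal R\setminus\mathcal R^\circ$ splits into $O(1)$ rectangles, each with a vector $\kappa\neq0$ such that all its $a$, or all its $b$, lie in heavy boxes of level $\ell+\kappa$. Take one of these rectangles. Call $g\in\Gamma_H$ *exhausted* if $\ell_g+\kappa_g\ge K$, and let $\eta'$ be $\eta$ plus the number of exhausted blocks.

If $\eta'>k/(4d)$, we put $\ell'=\ell+\kappa$ and cut the rectangle along the cells of level $\ell'$. The pieces are *leaves*, and $\mathcal D$ is the union of all leaves.

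Otherwise, form $X_0$ by adding to $X$ each exhausted vertex and one end of each exhausted edge. Then $|X_0|\le d\eta'\le k/4$ and $\Psi(X_0)\le d\eta'$. Let $X'$ minimize $\Psi$ among the supersets of $X_0$ with at most $k/2$ elements, and let $H'=G-X'$. By (6), $|X'|\le\Psi(X')\le d\eta'\le k/4$. For $Y\subseteq V(H')$ with $|Y|\le k/4$, minimality gives
$$\Psi(X')\le\Psi(X'\cup Y)\le\Psi(X')+|\delta_{H'}(Y)|-|Y|,$$
which is property (b). Put $\ell'=\ell+\kappa$ on $\Gamma_{H'}$ and $\ell'=L$ elsewhere. The nonempty intersections of the rectangle with the cells of level $\ell'$ become children, with set $X'$ and counter $\eta'$.

Levels increase along every branch, so the depth is $O(1)$. It remains to bound $\mu_U(\mathcal D)$. Fix $z$, and call a node or leaf *active* if it contains a pair with this value. We count the active pieces of one of the rectangles above, writing $N'_g=p^{L-\ell'_g}$.

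There are at most $p^{(t-1)|\kappa|}$ heavy boxes of level $\ell+\kappa$. So the two boxes of level $\ell'$ can be chosen in at most $p^{-|\kappa|}\prod_g(N_g/N'_g)^{2t}$ ways. The new corner of $b'_g$ differs from the old one by at most $N_g$ in each coordinate. Hence, once the boxes are chosen, the numerator defining the new $i_g$ ranges over an interval of length at most $(t+1)N_g^2$. This leaves $O((N_g/N'_g)^2)$ choices for $i_g$, and then $O(1)$ choices for $j_g$ by (11). In total there are $O(p^{-|\kappa|}\operatorname{vol}(\ell)/\operatorname{vol}(\ell'))$ active pieces.

Give a node or leaf of level $\ell$ the weight $p^\sigma\operatorname{vol}(\ell)$, where $\sigma$ is the sum of $|\kappa|$ along its branch. The active children and leaves of a node have total weight $O(1)$ times its own. All active leaves together therefore have weight $O(M)$.

A block is exhausted at most once along a branch, and only after increments $\kappa_g$ totalling at least $K$. So every leaf has $p^\sigma\ge p^{Kk/(4d)}=N^{k/(40d)}$. Thus $\mathcal D$ contains $O(MN^{-k/(40d)})$ pairs with value $z$, and the bound follows. □

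**Step 2. The Fourier transform of a core.** We need the double large sieve of Bombieri and Iwaniec [5, Lemma 2.4], in the following weakened form.

**Lemma 7** ([5])**.** *Let $(\mathbf x_a)$ and $(\mathbf y_b)$ be finite families in $\mathbb R^D$ with $|\mathbf x_{a,j}|\le A_j$ and $|\mathbf y_{b,j}|\le B_j$, where $A_j,B_j>0$. Let $|\zeta_a|,|\zeta'_b|\le1$. Then*
$$\Big|\sum_{a,b}\zeta_a\zeta'_b\,\mathrm e(\mathbf x_a^T\mathbf y_b)\Big|^2\le C_D\,n_1n_2\prod_j(1+A_jB_j).$$
*Here $C_D$ depends only on $D$, $n_1$ counts the ordered pairs $(a,\tilde a)$ with $|\mathbf x_{a,j}-\mathbf x_{\tilde a,j}|\le1/B_j$ for all $j$, and $n_2$ counts the ordered pairs $(b,\tilde b)$ with $|\mathbf y_{b,j}-\mathbf y_{\tilde b,j}|\le1/A_j$ for all $j$.*

Fix a node. For $\xi\in[-\frac12,\frac12]^{\Gamma_H}$, define
$$\Phi(\xi)=\sum_{(a,b)\in\mathcal R^\circ}\mathrm e\Big(\sum_{g\in\Gamma_H}\xi_gz_g(a,b)\Big),\qquad\beta_g(\xi_g)=\max(1,|\xi_g|N_g^2)^{-29}+N|\xi_g|^{30}.$$

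**Lemma 8.** $|\Phi(\xi)|=O(N^{0.1})\,|\mathcal R|\prod_{g\in\Gamma_H}\beta_g(\xi_g)$.

*Proof.* Put $\theta_g=\max(1,|\xi_g|N_g^2)$ and $\theta_g'=\min(\theta_g,N_g)$. Up to a function of $a$ and a function of $b$, the phase is $\sum_g\xi_g(a'_g-\bar a_g)^T(b'_g-\bar b_g)$. We apply Lemma 7 with $\mathbf x_a=(a'_g-\bar a_g)_g$ and $\mathbf y_b=(\xi_g(b'_g-\bar b_g))_g$, using the bounds $N_g$ and $\theta_g/N_g$ in block $g$. The pairs counted by $n_1$ and $n_2$ have $a'_g$, respectively $b'_g$, within $N_g/\theta'_g$ of each other in every coordinate.

Let $\kappa_g$ be the least integer with $p^{\kappa_g}\ge\theta'_g$, and put $\kappa_g=0$ outside $\Gamma_H$. A window of the size just described meets $O(\prod_g(p^{\kappa_g}/\theta_g')^t)$ boxes of level $\ell+\kappa$. Each of them holds at most $p^{-(t-1)|\kappa|}|\mathcal A|$ elements of $\mathcal A^\circ$. Since $p^{\kappa_g}\le p\theta_g'$,
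$$n_1=O(p^K)\,|\mathcal A|^2\prod_g(\theta'_g)^{1-t},$$
and likewise for $n_2$. Hence $|\Phi(\xi)|=O(p^K)|\mathcal R|\prod_g\theta_g^{t/2}(\theta_g')^{1-t}$. The factor for $g$ equals $\theta_g^{-29}$ if $\theta_g\le N_g$, and $N_g|\xi_g|^{30}$ otherwise. Finally, $p^K=N^{0.1}$. □

Since $N^{0.9}\le N_g\le N$ on $\Gamma_H$, direct integration gives
$$\int_{|\xi|\le4k/T}\beta_g=O(N_g^{-2}),\qquad\int_{|\xi|\le4k/T}T^2\xi^2\beta_g=O(N^{-2.6}N_g^{-2}),\tag{12}$$
$$\int_{1/(NT)<|\xi|<1/T}\beta_g=O(N^{-7}N_g^{-2}),\qquad\int_{|\xi|\le1/2}\beta_g=O(N^3N_g^{-2}).\tag{13}$$
For the first bound in (13), note that $|\xi|N_g^2\ge N^{0.3}$ on the range, so that $\beta_g\le2N^{-8.7}$ there.

**Step 3. A core is sensitive only to $X$.** Let $z_{\rm out}$ be the restriction of $z$ to the blocks outside $\Gamma_H$. On $\mathcal R$ it has a constant value $z_{\rm out}(\mathcal R)$.

**Lemma 9.** *For every node and every $U$ with $|U|\le k/4$,*
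$$|\mu_U(\mathcal R^\circ)-\mu_{U\cap X}(\mathcal R^\circ)|=O(N^{-2.5})\,\frac{|\mathcal R|}M\,\Pr\nolimits_{U\cap X}[z_{\rm out}=z_{\rm out}(\mathcal R)]\prod_{g\in\Gamma_H}N_g^{-2}.$$

*Proof.* Call the variables $u_v$ with $v\in X$, and $y_e,\nu_e$ with $e\notin E(H)$, *outer*. They determine $z_{\rm out}$. By Definition 4(b), no component of $H$ lies inside $U$. The parity fact then shows that the outer variables have their product law, conditioned only on the parity conditions at $X$. This law is the same under $\Pr_U$ and $\Pr_{U\cap X}$.

Fix the outer variables, and let $\chi_U(\xi)$ be the conditional expectation of $\mathrm e(\sum_{g\in\Gamma_H}\xi_gz_g)$. By Fourier inversion, the conditional expectation of the number of pairs in $\mathcal R^\circ$ that agree with $z$ on $\Gamma_H$ is $\int\overline\Phi\,\chi_U$. In view of Lemma 8, it suffices to prove that
$$\int|\chi_U-\chi_{U\cap X}|\prod_{g\in\Gamma_H}\beta_g=O(N^{-2.6})\prod_{g\in\Gamma_H}N_g^{-2}.\tag{14}$$

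For an integer $\tau$, we have $\mathbf 1\{\tau\text{ even}\}\,\mathrm e(\xi\tau/2)=\frac12\sum_\omega\mathrm e(\omega\tau)$, where $\omega$ runs over $\xi/2$ and $(\xi+1)/2$. Applying this at every vertex of $H$, together with the parity fact, yields
$$\chi_U(\xi)=\sum_\omega\mathrm e(\omega^Tq')\prod_{v\in V(H)\setminus U}\hat\phi(\omega_v)\prod_{e\in E(H)}\hat\phi(\xi_e)\,\hat\phi\big(N\xi_e-(\partial_H^T\omega)_e\big).$$
Here $\omega_v\in\{\xi_v/2,(\xi_v+1)/2\}$, $\partial_H$ is the incidence matrix of $H$, and $q'$ depends only on the outer variables. The difference $\chi_U-\chi_{U\cap X}$ is the same sum with the extra factor
$$1-\prod_{v\in V(H)\cap U}\hat\phi(\omega_v).\tag{15}$$

Consider a nonzero term of the difference. By (8), $|\xi_e|<1/T$ for all edges of $H$, and $\|\omega_v\|<1/T$ for $v\in V(H)\setminus U$. Let $E^*$ be the set of edges with $|\xi_e|>1/(NT)$. Again by (8), $\|\omega_v-\omega_{v'}\|<2/T$ along every edge $vv'$ of $H-E^*$.

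Let $Y$ be the set of vertices of $H$ that are not connected to $V(H)\setminus U$ in $H-E^*$. Then $Y\subseteq U$ and $\delta_H(Y)\subseteq E^*$. By Definition 4(b), $|Y|\le|E^*|$. Every other vertex of $H$ has $\|\omega_v\|\le2k/T$, and hence $\omega_v=\xi_v/2$ and $|\xi_v|\le4k/T$.

We split the integral in (14) according to $E^*$, which determines $Y$.

If $E^*\neq\emptyset$, we use (13) for the blocks in $E^*\cup Y$ and the first bound of (12) for the others. The contribution is $O(N^{-7|E^*|+3|Y|})\prod_gN_g^{-2}$, which is $O(N^{-4})\prod_gN_g^{-2}$.

If $E^*=\emptyset$, then $Y=\emptyset$, and (8) bounds the factor (15) by $O(T^2\sum_v\xi_v^2)$. By (12), the contribution is $O(N^{-2.6})\prod_gN_g^{-2}$. This proves (14). □

*Proof of Lemma 5.* Define
$$\lambda(a,b)=\frac1M\sum_{X,\ell,U}\Pr\nolimits_U[z_{\rm out}=z_{\rm out}(a,b)]\prod_{g\in\Gamma_{G-X}}\frac{\mathbf 1\{|z_g(a,b)|\le(t+3)N_g^2\}}{N_g^2}.$$
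The sum runs over the $O(1)$ choices of a set $X\subseteq V$, a level $\ell$ and a set $U$ with $|U|\le k/4$. Each value of $z$ has at most $M$ preimages, so $\lambda$ has total mass $O(1)$.

Decompose the given rectangle by Lemma 6. The set $\mathcal D$ contributes $O(N^{-k/(40d)})$ to $\Lambda$ in absolute value. Call a node *central* if it contains a pair with $|z_g|\le N_g^2$ for all $g\in\Gamma_H$. The cores of the other nodes are disjoint and lie in $\{\|z\|_\infty>N^{1.8}\}$. By (9), they contribute $O(N^{-k})$ in total.

On a central node $(\mathcal R_i,X,\ell)$, inequality (11) gives $|z_g|\le(t+3)N_g^2$ for all its pairs and all $g\in\Gamma_H$. The bound of Lemma 9 is therefore $O(N^{-2.5})\lambda(\mathcal R_i)$. Applying (10) to $U\mapsto\mu_{U\cap X}(\mathcal R_i^\circ)$, we get
$$\Lambda[\mathcal R_i^\circ]\ge\mu_X(\mathcal R_i^\circ)-O(N^{-2.5})\lambda(\mathcal R_i)\ge-O(N^{-2.5})\lambda(\mathcal R_i).$$
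Each pair lies in $O(1)$ nodes, so summing over the central nodes proves the lemma. □

*Proof of Proposition 1.* Thresholding its two factors writes a nonnegative rank-one matrix $w$ as $\max(w)$ times a convex combination of indicators of rectangles. Apply Lemma 5 to the $\rho$ summands of $S$, all of whose entries are $O(N^{2.4})$. With Lemma 4, we obtain
$$-1+o(1)=\Lambda[S]\ge-O(N^{-2.5})\lambda(S)-O(\rho N^{2.4-k/(40d)}).$$
Since $\lambda(S)=O(N^{2.4})$, the result follows. □

*Proof of Theorem 3.* Let $k$ be the largest multiple of 4 with $1+61(k+dk/2)\le m$. Let $p$ be the largest integer with $N^{63(d+1)}\le n$. For large $n$, the instance has at most $n$ rays, its scaled entries are at most $n$, and $N\ge n^{1/(64(d+1))}$. We add zero rows and copies of rays to reach exactly $m$ rows and $n$ rays. This does not change $S$. We take $c$ small enough that $n^c\le\gamma$.

In case (a), Lemma 1 shows that $Q'+\mathbb R^n_+$ contains every $\gamma\alpha^a$. This polyhedron satisfies every inequality $\alpha^Ts^b\ge1$, and it has a formulation with $\operatorname{xc}(Q')+n$ inequalities. We apply the argument of Yannakakis [20]. By Farkas' lemma, $\alpha^Ts^b-1$ is a nonnegative combination of the slacks of that formulation and the constant 1. Evaluating at lifts of the points $\gamma\alpha^a$ writes $S$ as a sum of at most $\operatorname{xc}(Q')+n+1$ nonnegative rank-one matrices.

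In case (b), $P'$ contains every $s^b$ and satisfies every inequality $\gamma(\alpha^a)^Ts\ge1$. The same argument gives at most $\operatorname{xc}(P')+1$ summands.

The ratio $k/m$ is bounded below by an absolute positive constant. For $m_0$ large and $c$ small, the bound of Proposition 1 therefore exceeds $n^{cm}+n+1$ when $n$ is large. □

## 5 Conclusion

The linear-size reduction of the polar in [16] is particular to two rows. With three or more rows, a system in the original space may need order $n^m$ inequalities, and auxiliary variables save a factor $n$, up to logarithms. Theorem 3 shows that no choice of auxiliary variables gives a size $g(m)(n\log\Delta)^{O(1)}$, although separation by row generation is possible in time of this form. The same holds for the split closure.

We have not determined the exact exponent, which lies between $cm$ and $m-1$ for large $m$. The constant $c$ given by our proof is very small and $m_0$ is very large, so Theorem 3 says nothing about the values of $m$ used in computations. In particular, it remains open whether auxiliary variables allow a formulation of nearly linear size for three rows.
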